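# A short proof of the Euler–Lagrange and Weierstrass conditions in the generalized Bolza problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ioffe's necessary conditions for a $W^{1,1}$-local minimum in the generalized Bolza problem. We keep his semicontinuity, domain, boundedness and Lipschitz hypotheses, but do not need his non-singularity assumption. The proof applies the Borwein–Preiss principle to a penalized functional and uses neither relaxation nor subdifferential calculus.

2020 *Mathematics Subject Classification:* 49K15, 49J52.

*Key words:* Bolza problem, Euler–Lagrange inclusion, Weierstrass condition.

## 1. Introduction

This paper concerns local minima of the functional
$$J(x)=\ell(x(0),x(T))+\varphi(x)+\int_0^T L(t,x(t),\dot x(t))\,dt$$
over absolutely continuous arcs $x:[0,T]\to\mathbb R^n$. Its components are

- a lower semicontinuous (lsc) end point cost $\ell$, which may take infinite values;
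- a functional $\varphi$, locally Lipschitz in the uniform norm;
- an integrand $L$, which may equal $+\infty$ and need not be convex or continuous in the velocity.

The study of such problems goes back to Rockafellar [10] and Clarke [3]. For $\varphi=0$ and finite nonconvex $L$, Ioffe and Rockafellar [9] proved the partially convexified Euler–Lagrange inclusion together with the Weierstrass condition. Ioffe [7] added the term $\varphi$ in order to treat state constraints. In [8, Theorem 2.2], the key result of that paper, he also admitted a non-Lipschitz $\ell$ and obtained the Weierstrass condition at velocities where $L$ is merely continuous in the state, with no uniformity.

The proof in [8] starts from a relaxation theorem with fixed ends, applied to a finite family of comparison velocities. It then uses a fuzzy sum rule and rules for subdifferentials of integrals and compositions, and sets aside a singular case. Three successive compactness arguments remove the error in the sum rule, a localization parameter, and the dependence on the finite family.

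Here we minimize a penalized functional on a Hilbert space and take the four components of the derivative of the penalty as multipliers. A needle variation gives a single pointwise inequality, which contains approximate forms of both conditions. One passage to the limit finishes the proof. Beyond basic real and functional analysis, we use only the Borwein–Preiss principle and measurable selection.

Section 2 states the theorem and compares it with earlier work. Section 3 records the definitions and the two quoted results. Section 4 contains the proof.

**Notation:**

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $B(x,r)$ is a closed ball;
- $C$ is the space of continuous maps $[0,T]\to\mathbb R^n$ with the norm $\|\cdot\|_\infty$, and $C^*$ is identified with the $\mathbb R^n$-valued Radon measures;
- $\|h\|_{1,1}=|h(0)|+\|\dot h\|_1$ and $\|h\|_{1,2}^2=|h(0)|^2+\|\dot h\|_2^2$ define the norms of $W^{1,1}$ and $W^{1,2}$;
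- $\mathcal L\otimes\mathcal B$ is the product of the Lebesgue and Borel $\sigma$-algebras;
- integrals without limits are taken over $[0,T]$.

## 2. Statement of the main result

Fix $\bar x\in W^{1,1}$ with $J(\bar x)<\infty$. We assume the following.

**(H₁)** $\ell$ is lsc and finite at $(\bar x(0),\bar x(T))$.

**(H₂)** $\varphi$ is Lipschitz on a neighborhood of $\bar x$ in $C$.

**(H₃)** $L$ is $\mathcal L\otimes\mathcal B$-measurable with values in $(-\infty,\infty]$, and $L(t,\cdot,\cdot)$ is lsc for almost every $t$.

**(H₄)** There are $\varepsilon_0>0$ and a measurable $\gamma(t)>0$ such that, for almost every $t$, the set
$$A(t)=\{y\in B(\dot{\bar x}(t),\gamma(t)):\ L(t,x,y)<\infty\}$$
is the same for all $x\in B(\bar x(t),\varepsilon_0)$. Moreover, either $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, or $A(t)=B(\dot{\bar x}(t),\gamma(t))$ a.e.

**(H₅)** There are summable $c(t)$ and $k(t)$ such that, for almost every $t$ and all $y\in A(t)$, we have $|L(t,\bar x(t),y)|\le c(t)$ and $L(t,\cdot,y)$ is $k(t)$-Lipschitz on $B(\bar x(t),\varepsilon_0)$.

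Put
$$L^+(t,u)=\lim_{\delta\downarrow0}\ \sup\{L(t,x,u):\ |x-\bar x(t)|<\delta\}.$$
The limiting subdifferential $\partial$ and the $G$-subdifferential $\partial_G$ are recalled in Section 3.

**Theorem 2.1.** *Let (H₁)–(H₅) hold, and let $\bar x$ be a local minimum of $J$ in $W^{1,1}$. Then there are a measure $\nu\in\partial_G\varphi(\bar x)$, a summable $q$, a vector $b_T$ and a function $p$ of bounded variation such that*
$$q(t)\in\operatorname{conv}\{q':\ (q',p(t))\in\partial L(t,\cdot,\cdot)(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},\tag{1}$$
$$p(t)=-b_T-\nu([t,T])-\int_t^Tq(\tau)\,d\tau\quad\text{for all }t,\tag{2}$$
$$(p(0),\,-p(T)-\nu(\{T\}))\in\partial\ell(\bar x(0),\bar x(T)),\tag{3}$$
*and, for almost every $t$,*
$$L^+(t,u)-L(t,\bar x(t),\dot{\bar x}(t))-\langle p(t),u-\dot{\bar x}(t)\rangle\ge0\quad\text{for all }u\in\mathbb R^n.\tag{4}$$

This contains Theorem 2.2 of [8]. That theorem assumes (H₁)–(H₅) and, in addition, that the problem is not singular at $\bar x$. It asserts (4), with $L(t,\bar x(t),u)$ in place of $L^+(t,u)$, for $u$ in a given set $Q(t)$ of velocities at which $L(t,\cdot,u)$ is continuous near $\bar x(t)$. At such velocities the two quantities are equal. Indeed, continuity at the single point $\bar x(t)$ is enough.

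The constant $b_T$ is missing from formula (2) as displayed in [8], although it is present in the proof there. It cannot be omitted. For $n=1$, $\ell(a_0,a_T)=a_T-a_0$, $\varphi=0$ and $L(t,x,y)=-y$, we have $J\equiv0$ and $\nu=0$, while (1) forces $q=0$ and $p=-1$.

We know of no earlier proof of Ioffe's full statement other than the one in [8]. The proofs of Ioffe and Rockafellar [9], Vinter and Zheng [11] and Clarke [5, Theorem 18.1] concern $\varphi=0$, and they need $L$ to be Lipschitz in the state at the comparison velocities.

Several ideas below come from these works. Giving the integrand its own copy of the state and penalizing the discrepancy is the decoupling method of [4, 9]. It is combined with Ekeland's principle in [5, 11]. A quadratic penalty followed by the Borwein–Preiss principle is the usual way of proving fuzzy sum rules [6, 9]. The end point correction in Lemma 4.1 is a quantitative form of the one in [8, Section 4.2], and our last step is a version of [9, Lemma 3].

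The savings come from three devices.

- The majorant $L_\delta$ in (6) is Lipschitz in the state at every velocity where it is finite. All comparison velocities can therefore be treated at once.
- The quadratic form $N_\alpha$ in (7) dominates the square of the uniform norm while giving arbitrarily small weight to the derivative. It decouples $\varphi$ and still permits needle variations, so relaxation is unnecessary.
- The constant in Lemma 4.1 is independent of all parameters. This bounds the multipliers, so no singular case arises.

## 3. Preliminaries

### 3.1. Subdifferentials

Only the definitions are needed. Let $f$ be lsc on $\mathbb R^N$ and finite at $x$. The *proximal subdifferential* $\partial_pf(x)$ consists of the vectors $b$ such that
$$f(x+e)-f(x)\ge\langle b,e\rangle-R|e|^2$$
for some $R$ and all small $e$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $b_m\in\partial_pf(x_m)$ with $x_m\to x$ and $f(x_m)\to f(x)$.

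Let $\varphi$ be $\kappa$-Lipschitz near $z\in C$. The function
$$d^-\varphi(z;h)=\liminf_{\tau\downarrow0}\tau^{-1}(\varphi(z+\tau h)-\varphi(z))$$
is $\kappa$-Lipschitz in $h\in C$. The *Dini–Hadamard subdifferential* $\partial^-\varphi(z)$ consists of the $\nu\in C^*$ with $\nu(h)\le d^-\varphi(z;h)$ for all $h$. The *$G$-subdifferential* $\partial_G\varphi(z)$ consists of the weak* limits of sequences $\nu_m\in\partial^-\varphi(z_m)$ with $z_m\to z$ in $C$ (cf. [8, Section 3.1]).

### 3.2. Minimization and selection

**Proposition 3.1** (Borwein–Preiss [1]; see [6, Chapter 1, Theorem 4.2]). *Let $X$ be a Hilbert space, and let $F:X\to(-\infty,\infty]$ be lsc and bounded below. Suppose that $\varepsilon,\lambda>0$ and $F(0)<\inf F+\varepsilon$. Then there are $\xi,\zeta\in X$ with $\|\zeta\|<\lambda$ and $\|\xi-\zeta\|<\lambda$ such that $\xi$ minimizes $F+\varepsilon\lambda^{-2}\|\cdot-\zeta\|^2$.*

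**Proposition 3.2** ([2, Theorems III.22 and III.23]). *If $\Gamma\subset[0,T]\times\mathbb R^N$ belongs to $\mathcal L\otimes\mathcal B$, then its projection $E$ to $[0,T]$ is Lebesgue measurable, and there is a measurable $g:E\to\mathbb R^N$ with $(t,g(t))\in\Gamma$ for almost every $t\in E$.*

## 4. Proof of Theorem 2.1

Since $J(\bar x)<\infty$, we have $\dot{\bar x}(t)\in A(t)$ a.e., so $L(t,\bar x(t),\dot{\bar x}(t))$ is summable. After a translation and subtraction of the values at $\bar x$, we may assume that
$$\bar x=0,\qquad \ell(0)=\varphi(0)=L(t,0,0)=0.$$
We discard the exceptional null set of $t$, take $k\ge1$, and let $\kappa$ be a Lipschitz constant of $\varphi$ near zero.

We also replace $L(t,x,y)$ by $L(t,\Pi x,y)$, where $\Pi$ is the nearest point projection onto $B(0,\varepsilon_0)$. This affects neither the hypotheses nor the conclusions. Now
$$L(t,x,y)\le L(t,x',y)+k(t)|x-x'|\qquad\text{for all }x,x'\text{ and }|y|\le\gamma(t),\tag{5}$$
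both sides being infinite when $y\notin A(t)$.

### 4.1. Reduction of the problem

For $0<\delta<1$ define
$$G_\delta(t,x,y)=k(t)|x|+\max\Big\{-\frac1\delta,\ \sup_{|x'|<\delta}L(t,x',y)\Big\},$$
$$L_\delta(t,x,y)=\begin{cases}L(t,x,y),&|y|\le\gamma(t),\\ G_\delta(t,x,y),&|y|>\gamma(t).\end{cases}\tag{6}$$
As $L(t,\cdot,y)$ is lsc, the supremum may be taken over rational $x'$. Hence $L_\delta$ is $\mathcal L\otimes\mathcal B$-measurable. By (5), $L\le G_\delta$ when $|y|\le\gamma(t)$. Thus $L_\delta(t,\cdot,\cdot)$ is the minimum of two lsc functions, namely $G_\delta$ and the function equal to $L$ for $|y|\le\gamma(t)$ and to $+\infty$ elsewhere. It is therefore lsc.

The following properties are immediate from (5), (6) and (H₅).

- **(a)** $L_\delta(t,x,y)\le L_\delta(t,x',y)+k(t)|x-x'|$ for all $x,x',y$.
- **(b)** $L_\delta(t,x,y)\ge-c(t)-1/\delta-k(t)|x|$ for all $x,y$.
- **(c)** $L_\delta(t,x,y)\ge L(t,x,y)$ if $|x|<\delta$.
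- **(d)** $L_\delta(t,x,u)\to L^+(t,u)$ as $\delta\to0$ and $x\to0$, for every $u$.

We now give each term of $J$ its own variables. Let $L^2_k$ be the $L^2$-space of the measure $k(t)\,dt$, and consider the Hilbert space
$$X=\mathbb R^{2n}\times W^{1,2}\times L^2_k\times L^2 .$$
For $\xi=(a,z,w,y)\in X$, where $a=(a_0,a_T)$, put
$$x_\xi(t)=a_0+\int_0^ty(\tau)\,d\tau,\qquad I_\delta(\xi)=\ell(a)+\varphi(z)+\int L_\delta(t,w(t),y(t))\,dt.$$
Each of the three terms of $I_\delta$ vanishes at zero and is lsc near zero. For the integral this follows from (b) and Fatou's lemma, because $\int k|w|\,dt$ is continuous on $L_k^2$.

For $\alpha>0$ and $h\in W^{1,2}$ we have
$$\|h\|_\infty^2\le N_\alpha(h):=\int\Big(\Big(\frac1T+\frac1\alpha\Big)|h|^2+\alpha|\dot h|^2\Big)dt.\tag{7}$$
To see this, average the inequality $\|h\|_\infty^2\le|h(\tau)|^2+\int2|h||\dot h|\,dt$ over $\tau$ and use $2|h||\dot h|\le\alpha^{-1}|h|^2+\alpha|\dot h|^2$. Our penalty is the continuous quadratic form
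$$P_\alpha(\xi)=|a_T-x_\xi(T)|^2+N_\alpha(z-x_\xi)+\int k\,|w-x_\xi|^2dt.$$

**Lemma 4.1.** *There is a $K>0$ such that for every $\delta\in(0,1)$ one can find $r>0$ with*
$$I_\delta(\xi)\ge-K\sqrt{P_\alpha(\xi)}\qquad\text{whenever }\|\xi\|\le r\text{ and }\alpha>0.$$

*Proof.* We may assume that $I_\delta(\xi)<\infty$. Write $x=x_\xi$ and $d=a_T-x(T)$. For small $\xi$ we first construct an arc $\tilde x$ with $\|\tilde x-x\|_{1,1}\le|d|$ and
$$\ell(\tilde x(0),\tilde x(T))+\int L_\delta(t,x,\dot{\tilde x})\,dt\le\ell(a)+\int L_\delta(t,x,y)\,dt+K_1|d|,\tag{8}$$
where $K_1$ depends neither on $\xi$ nor on $\delta$. If $\ell$ is Lipschitz near zero, or if $d=0$, take $\tilde x=x$.

Otherwise $A(t)=B(0,\gamma(t))$. Fix once and for all a $\beta>0$ for which
$$E=\{t:\ \gamma(t)\ge2\beta,\ \ c(t)+k(t)\le1/\beta\}$$
has measure $\mu>0$. If $\xi$ is small, then $\|x\|_\infty\le1$, $|d|\le\beta\mu/2$, and, by Chebyshev's inequality, the set $\{t\in E:|y(t)|\le\beta\}$ has measure at least $\mu/2$. Choose a subset $\Delta$ of this set of measure $|d|/\beta$, and put
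$$\tilde x(0)=a_0,\qquad \dot{\tilde x}=y+\beta\frac d{|d|}\mathbf 1_\Delta .$$
The ends of $\tilde x$ are $a_0$ and $a_T$, and $\|\tilde x-x\|_{1,1}=|d|$. The integrands in (8) agree off $\Delta$. On $\Delta$ both velocities lie in $A(t)$, so both integrands are at most $1/\beta$ in absolute value. This gives (8) with $K_1=2/\beta^2$.

If $r$ is small enough, then $J(\tilde x)\ge0$ and $\|\tilde x\|_\infty<\delta$. Put $K_2=K_1+\kappa+\|k\|_1$. By (c), (a), (8) and $\|\tilde x-x\|_\infty\le|d|$,
$$\begin{aligned}0\le J(\tilde x)&\le\ell(a)+\varphi(x)+\int L_\delta(t,x,y)\,dt+K_2|d|\\&\le I_\delta(\xi)+K_2|d|+\kappa\|z-x\|_\infty+\int k|w-x|\,dt.\end{aligned}$$
By (7) and the Cauchy–Schwarz inequality, the lemma holds with $K=K_2+\kappa+\|k\|_1^{1/2}$. $\square$

### 4.2. Analysis

**1. The multipliers.** Fix $\delta\in(0,1)$. Take $r\le\delta$ as in Lemma 4.1, so small that on the ball $B(0,r)\subset X$ each term of $I_\delta$ is lsc and at least $-\delta$, and $\varphi$ is $\kappa$-Lipschitz near the component $z$. Set
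$$M=\frac{4K^2}{\delta r^2},\qquad\alpha=\frac\delta M.$$
Let $F=I_\delta+MP_\alpha$ on $B(0,r)$ and $F=+\infty$ elsewhere. Then $F(0)=0$, and $F\ge-K^2/(4M)$ by the lemma.

Apply Proposition 3.1 with $\varepsilon=K^2/M$ and $\lambda=r/2$, so that $\varepsilon\lambda^{-2}=\delta$. We obtain $\zeta$ and a minimizer $\xi=(a,z,w,y)$ of $F+\delta\|\cdot-\zeta\|^2$, with $\|\zeta\|<r/2$ and $\|\xi-\zeta\|<r/2$. Comparison with zero gives
$$F(\xi)\le\delta\|\zeta\|^2\le K^2/M\le\delta .$$
In particular, all three terms of $I_\delta(\xi)$ lie in $[-\delta,3\delta]$. By the lemma, the number $\sigma=M\sqrt{P_\alpha(\xi)}$ satisfies $\sigma^2-K\sigma\le K^2$, whence $\sigma\le2K$.

Let $-\xi^*$ be the derivative of $MP_\alpha+\delta\|\cdot-\zeta\|^2$ at $\xi$. For $\eta=(e,h,s,v)\in X$ write
$$\xi^*(\eta)=\langle b,e\rangle+\nu(h)+\int\big(\langle q,s\rangle+\langle p,v\rangle\big)\,dt,$$
where $b=(b_0,b_T)\in\mathbb R^{2n}$, $\nu\in(W^{1,2})^*$, $q/k\in L^2_k$ and $p\in L^2$. Differentiation in $a_T$ gives
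$$|b_T|\le2M|a_T-x_\xi(T)|+2\delta\|\xi-\zeta\|\le2\sigma+1.$$
Thus
$$\|\xi\|<r\le\delta,\qquad|\ell(a)|\le3\delta,\qquad|b_T|\le4K+1.\tag{9}$$
Since the penalty is quadratic and $\|\xi\|<r$, the minimality of $\xi$ yields
$$I_\delta(\xi+\eta)-I_\delta(\xi)\ge\xi^*(\eta)-MP_\alpha(\eta)-\delta\|\eta\|^2\qquad\text{for all small }\eta.\tag{10}$$

For $h\in W^{1,2}$ let $\eta_h=((h(0),h(T)),h,h,\dot h)$. Then $x_{\eta_h}=h$, so $P_\alpha$ is constant in the direction $\eta_h$. Hence $|\xi^*(\eta_h)|\le2\delta\|\xi-\zeta\|\,\|\eta_h\|\le\delta\|\eta_h\|$. With a constant $K_3$ depending only on $T$ and $\|k\|_1$, this gives
$$\Big|\langle b_0,h(0)\rangle+\langle b_T,h(T)\rangle+\nu(h)+\int\big(\langle q,h\rangle+\langle p,\dot h\rangle\big)\,dt\Big|\le K_3\delta\|h\|_{1,2}.\tag{11}$$

**2. The terms outside the integral.** Taking $\eta=(e,0,0,0)$ in (10), we get $b\in\partial_p\ell(a)$. Taking $\eta=(0,\tau h,0,0)$ and letting $\tau\downarrow0$, we get
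$$\nu(h)\le d^-\varphi(z;h)\le\kappa\|h\|_\infty\qquad(h\in W^{1,2}).$$
As $W^{1,2}$ is dense in $C$, both $\nu$ and these inequalities extend to $C$ by continuity. Therefore
$$b\in\partial_p\ell(a),\qquad\nu\in\partial^-\varphi(z),\qquad\|\nu\|_{C^*}\le\kappa.\tag{12}$$

**3. The integral term.** Let $\eta=(0,0,s,v)$. Then $\|x_\eta\|_\infty\le\|v\|_1$, and so
$$P_\alpha(\eta)\le\Big(2+\frac T\alpha+2\|k\|_1\Big)\|v\|_1^2+\int\big(2k|s|^2+\alpha|v|^2\big)\,dt.$$
Because $M\alpha=\delta$, there is an $R$, depending on $\delta$, such that
$$MP_\alpha(\eta)+\delta\|\eta\|^2\le R\|v\|_1^2+\int\big(Rk|s|^2+2\delta|v|^2\big)\,dt.\tag{13}$$
We claim that, for almost every $t$ and all $s,v\in\mathbb R^n$,
$$\begin{aligned}L_\delta(t,w(t)+s,\,y(t)+v)&-L_\delta(t,w(t),y(t))\\&\ge\langle q(t),s\rangle+\langle p(t),v\rangle-Rk(t)|s|^2-2\delta|v|^2.\end{aligned}\tag{14}$$

The function $L_\delta(t,w(t),y(t))$ is summable, and we disregard the null set where it is infinite. Let $f(t,s,v)$ be the left side of (14) minus the right side. It is $\mathcal L\otimes\mathcal B$-measurable, and $f(t,0,0)=0$. By (10) and (13),
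$$\int f(t,s(t),v(t))\,dt\ge-R\|v\|_1^2\qquad\text{for all small }(s,v)\in L^2_k\times L^2.\tag{15}$$
If the claim fails, then for some integer $j\ge1$ the set
$$\{(t,s,v):\ |s|+|v|\le j,\ \ f(t,s,v)\le-1/j\}$$
has a projection to $[0,T]$ of positive measure. Proposition 3.2 provides a measurable selection $(s(t),v(t))$ on this projection. Keep it on a subset of measure $\tau>0$, and put $(s,v)=0$ elsewhere. As $\tau\to0$, these pairs tend to zero in $L^2_k\times L^2$. So (15) gives $-\tau/j\ge-Rj^2\tau^2$ for all small $\tau$, which is impossible. This proves (14).

With $v=0$, (14) and (a) give $\langle q(t),s\rangle\le k(t)|s|+Rk(t)|s|^2$ for all $s$. Hence
$$|q(t)|\le k(t)\quad\text{a.e.}\tag{16}$$

**4. The adjoint equation and transversality.** Carry out steps 1–3 for a sequence $\delta_m\to0$, and mark the resulting objects with the index $m$. From now on $b,\nu,q,p$ denote their limits.

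By (9), (12) and (16), the sequences $b_{Tm}$, $\nu_m$ and $q_m/k$ are bounded in $\mathbb R^n$, $C^*$ and $L^\infty$ respectively. By (11) with constant $h$, the sequence $b_{0m}$ is bounded too. Also $\xi_m\to0$ in $X$. Passing to a subsequence, we may assume that
$$b_m\to b,\qquad\nu_m\to\nu\ \text{ weak* in }C^*,\qquad q_m/k\to q/k\ \text{ weak* in }L^\infty,$$
and that $(w_m(t),y_m(t))\to0$ a.e. In particular, $q_m\to q$ weakly in $L^1$. By (9), (12) and the definitions in Section 3.1,
$$b\in\partial\ell(0),\qquad\nu\in\partial_G\varphi(0).$$

The functionals
$$\Phi_m(h)=\langle b_{0m},h(0)\rangle+\langle b_{Tm},h(T)\rangle+\nu_m(h)+\int\langle q_m,h\rangle\,dt$$
are bounded in $C^*$ and converge pointwise to the functional $\Phi$ formed in the same way from $b,\nu,q$. The unit ball of $W^{1,2}$ is relatively compact in $C$ by the Arzelà–Ascoli theorem, so $\Phi_m\to\Phi$ in the norm of $(W^{1,2})^*$. Using (11) with $h(0)=0$, we find
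$$\|p_m-p_j\|_2\le\|\Phi_m-\Phi_j\|_{(W^{1,2})^*}+K_3(\delta_m+\delta_j).$$
Thus $p_m$ converges to some $p$ in $L^2$ and, along a further subsequence, almost everywhere. In the limit (11) becomes
$$\Phi(h)+\int\langle p,\dot h\rangle\,dt=0\qquad(h\in W^{1,2}).$$

Substitute $h(t)=h(0)+\int_0^t\dot h\,d\tau$ and apply Fubini's theorem. Since $h(0)$ and $\dot h$ are arbitrary, (2) holds almost everywhere, and
$$b_0+b_T+\nu([0,T])+\int q\,dt=0.$$
Redefine $p$ on a null set so that (2) holds everywhere. Then $p$ has bounded variation, $p(0)=b_0$, and $-p(T)-\nu(\{T\})=b_T$. This proves (3).

**5. The Weierstrass condition.** Fix a $t$ at which (14) and (16) hold for every $m$ and $(w_m(t),y_m(t),p_m(t))\to(0,0,p(t))$. Almost every $t$ has these properties.

For large $m$ we have $|y_m(t)|<\gamma(t)$, so $L_{\delta_m}(t,\cdot,\cdot)$ coincides with $L(t,\cdot,\cdot)$ near $(w_m(t),y_m(t))$. Given $u\in\mathbb R^n$, put $s=0$ and $v=u-y_m(t)$ in (14), and let $m\to\infty$. By (d) and the lower semicontinuity of $L$,
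$$L^+(t,u)-\langle p(t),u\rangle\ge\limsup_mL(t,w_m(t),y_m(t))\ge\liminf_mL(t,w_m(t),y_m(t))\ge0.\tag{17}$$
This is (4).

**6. The Euler–Lagrange inclusion.** Keep $t$ as in step 5. By (5), $L^+(t,0)=0$, so (17) with $u=0$ shows that $L(t,w_m(t),y_m(t))\to0=L(t,0,0)$. For large $m$, (14) also shows that
$$(q_m(t),p_m(t))\in\partial_pL(t,\cdot,\cdot)(w_m(t),y_m(t)).$$
Let $\Omega(t)$ be the set of cluster points of the sequence $q_m(t)$. It is nonempty and compact by (16). By the definition of the limiting subdifferential,
$$\Omega(t)\subset\{q':\ (q',p(t))\in\partial L(t,\cdot,\cdot)(0,0)\}.$$

For $e\in\mathbb Q^n$ and measurable $E\subset[0,T]$, weak convergence, (16) and Fatou's lemma give
$$\int_E\langle e,q\rangle\,dt=\lim_m\int_E\langle e,q_m\rangle\,dt\le\int_E\limsup_m\,\langle e,q_m\rangle\,dt.$$
Hence, for almost every $t$,
$$\langle e,q(t)\rangle\le\limsup_m\,\langle e,q_m(t)\rangle=\max_{q'\in\Omega(t)}\langle e,q'\rangle$$
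for all $e\in\mathbb Q^n$, and by continuity for all $e\in\mathbb R^n$. Since $\operatorname{conv}\Omega(t)$ is compact, the separation theorem shows that it contains $q(t)$. This proves (1), and with it the theorem. $\square$
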